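# Identification by Homomorphic Additions: A Nearly Tight Trade-off between Record Size and Decryption

Claude

*Autonomous unpublished manuscript*

## Abstract

Face identification over an additively encrypted gallery can be very fast, but in systems such as IDFace the key holder decrypts a score for every enrolled person. We study how far this cost can be reduced.

Suppose that $N$ independent templates are enrolled in fixed batches. Each batch is encoded arbitrarily as a $\sigma$-bit record in an abelian group, with at least one bit per template. The servers learn about the records only by decrypting linear functions of them. We prove that identification with constant success probability must decrypt $\mu$ bits with

$$\sigma\mu=\Omega(N).$$

This holds for every template distribution, every decoder and any number of rounds. Publishing a $\lambda$-bit tag for each template weakens the bound by a factor of at most $2^\lambda$.

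For uniform unit templates of dimension $\omega(\log N)$ and constant genuine similarity, a one-round scheme matches the bound up to $N^{o(1)}$. It does so at every record size $N^a$, $0<a\le1$, with polynomially smaller batches. In the same model, with dimension at least $\ln^2N$ and products confined to a single record, we also determine up to an additive constant the multiplicative depth needed for polylogarithmic records and decryption. All results are asymptotic.

## 1. Introduction

A face template reveals much of the face it came from, so a gallery of templates should be stored in encrypted form. Homomorphic encryption (HE) allows a server to compare a probe with such a gallery. Products of ciphertexts are expensive, and a line of work has sought to remove them. IDFace, by Kim et al. [1], needs only homomorphic additions and searches one million templates in about twice the plaintext time.

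This progress concerns the cost of one comparison. The local server of IDFace still sends all $N$ encrypted scores, in packed form, to a key server. The key server decrypts them all to produce an answer of about $\log_2N$ bits. Kim et al. observe that their running time is linear in $N$ because they accelerate the inner product and leave the search unchanged.

Can additions accelerate the search too? A designer could store nonlinear features, encode several people together, precompute linear combinations of ciphertexts, use a composite modulus, or let the servers narrow the search over many rounds. A useful lower bound must cover all of these options together.

### 1.1. Contribution

Our main result, Theorem 1, shows that the possible saving is limited by the size of an enrollment record. With records of polylogarithmic size, every additive protocol decrypts $N/\mathrm{polylog}\,N$ bits. In particular, no index built from such records by homomorphic additions gives identification in time $N^{1-\varepsilon}$.

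The usual route through communication complexity is unavailable, because a party holding a template and the probe could simply announce a match. Our proof uses linearity in two places. First, a sum of sufficiently many random records hides any one of their templates, and this fact does not depend on the probe. Second, a reflection identity for partial sums transfers this hiding property to the transcript of an adaptive protocol, with no loss in the number of rounds.

Theorem 2 gives a one-round construction, assembled from known sketching techniques, that attains the exponent of the lower bound on uniform templates. Together, the theorems also quantify the value of multiplications within a record. With $s$ plaintext elements per person and fixed degree $D$, the best saving is about $s^D$.

### 1.2. Related Works

HERS [2], multiplication-free comparison [3] and IDFace [1] make encrypted scores cheaper to compute. Other systems reduce the number of comparisons through template fusion [4], short hash codes [5] or hierarchical search with some leakage [6]. Nonlinear homomorphic computation is used for encrypted matching and search in [7, 8].

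The closest lower bound we know is that of Ostrovsky and Skeith [9]. They show that an affine map over an abelian group needs a long input to generate many characteristic vectors, with applications to private writing and keyword search. Their argument concerns outputs with prescribed zero patterns. Ours allows errors, arbitrary decoding, and linear maps that depend on both the probe and earlier answers. We are not aware of an earlier lower bound in this model. Appendix A credits the techniques that we borrow.

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats, and $\mathrm{TV}$ is total variation distance. We use the chain rule, data processing, and two further standard facts:

$$\sum_w\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2\le \mathrm{KL}(P\|Q),\tag{1}$$

$$\sum_l I(A_l;W)\le I(A_1,\dots,A_k;W)\quad\text{for independent }A_1,\dots,A_k.\tag{2}$$

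### 2.1. Biometric Identification System

Let $\mathcal D$ be any joint distribution of a template $\mathbf x$ and a probe $\mathbf y$ from the same person. The gallery $\mathbf x_1,\dots,\mathbf x_N$ consists of independent copies of $\mathbf x$. There are two experiments.

- In the **genuine** experiment, $J$ is uniform in $[N]$, and the probe is drawn from $\mathcal D$ conditionally on $\mathbf x=\mathbf x_J$.
- In the **impostor** experiment, the probe has the same marginal distribution but is independent of the gallery.

We mark these experiments by subscripts 1 and 0. The system either accepts by returning an index, or rejects. We call it *reliable* if it returns $J$ with probability at least $2/3$ on genuine probes and accepts impostors with probability at most $1/3$.

In the *spherical model*, $(\mathbf x,\mathbf y)$ is uniform among pairs of unit vectors in $\mathbb R^d$ with $\langle\mathbf x,\mathbf y\rangle=\tau$. Kim et al. analyze their transformation under this distribution.

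### 2.2. Homomorphic Encryption

Additive HE lets a server turn encryptions of some values into an encryption of a linear function of them. We describe protocols by their action on plaintexts and assume exact plaintext arithmetic. Additions, multiplications by known values, packing and slot rotations are all linear.

## 3. Identification from Additive Database Encryption

### 3.1. Additive Schemes

**Definition 1.** An *additive scheme* has public coins $\omega$, independent of the templates and probe, and two phases.

- **Enrollment.** The gallery is divided into $n=N/b$ fixed batches of $b$ templates. Batch $i$ is encoded as a *record* $X_i$ in an abelian group $G$. The record is any function of $\omega$, $i$, the templates in that batch, and fresh private coins. Each template may also have a public *tag* $T_j\in\{0,1\}^\lambda$, determined by $(\omega,j,\mathbf x_j)$.
- **Identification.** Given $\omega$, $\mathbf y$ and all tags, the algorithm follows a finite decision tree. Each node specifies a homomorphism $L:G^n\to G'$ into a finite abelian group. The algorithm learns $L(X_1,\dots,X_n)$ at a cost of $\log_2|G'|$ bits. Each leaf specifies an output.

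The scheme has *decryption cost* $\mu$ if its expected cost in the impostor experiment is at most $\mu$. It has *record size* $\sigma$ if, for every $\omega$ and $i$, sums of $N$ differences of possible values of $X_i$ take at most $2^\sigma$ values.

For finite $G$, one may simply take $\sigma=\log_2|G|$. For records consisting of $s$ integers of absolute value at most $M$, one may take $\sigma=s\log_2(4MN+1)$, whatever the plaintext modulus. We take $\lambda=0$ unless tags are mentioned.

### 3.2. Scope of the Model

Definition 1 merges the two servers into one algorithm with unlimited computation. It therefore covers masking, re-encryption of decrypted values, and arbitrary interaction. Linear preprocessing is free, while decryptions made during preprocessing count toward $\mu$. Protocols with an encrypted probe are covered when they are linear in the gallery.

IDFace is an additive scheme with $b=1$. Its record is the pair $(\mathbf x^+,\mathbf x^-)\in\{0,1\}^{2d}$ of positive and negative parts of the ternary template. Its packing and score computation are linear in these records, so $\sigma=O(d\log N)$.

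We also consider a limited use of multiplication.

**Definition 2.** A *degree-$D$ scheme* has records in $\mathbb Z_q^s$, with $b\le s$. Each query decrypts one element $\sum_i f_i(X_i)\in\mathbb Z_q$, where the adaptively chosen polynomials $f_i$ have degree at most $D$.

A protocol of multiplicative depth $h$, in which both factors of each ciphertext product depend on the same single record, is a degree-$2^h$ scheme.

## 4. Lower Bound and Matching Method

### 4.1. The Lower Bound

**Theorem 1.** Consider any distribution $\mathcal D$ and any additive scheme with record size $\sigma\ge b$, decryption cost $\mu\ge1$ and $\lambda$-bit tags. Put $\eta=2^\lambda\sigma\mu/N$. Then

$$\Pr\nolimits_1[\text{output}=J]\le20\,\eta^{1/4},\qquad \big|\Pr\nolimits_1[\text{accept}]-\Pr\nolimits_0[\text{accept}]\big|\le20\,\eta^{1/4}.$$

In particular, every reliable scheme satisfies $2^\lambda\sigma\mu=\Omega(N)$, with an absolute constant.

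The proof is in Appendix B. The second inequality shows that the same cost is needed just to decide whether a person is enrolled.

**Corollary 1.** A reliable degree-$D$ scheme that decrypts at most $m\ge1$ ring elements satisfies

$$m\,(s+1)^D(\log_2q)^2=\Omega(N).$$

*Proof.* As in [9], replace each record by the list of its monomials of degree at most $D$. There are at most $(s+1)^D$ of them, and every query becomes linear. Apply Theorem 1 with $\sigma=(s+1)^D\log_2q$ and $\mu=m\log_2q$. ∎

**Remark.** The exponential dependence on $\lambda$ is unavoidable in general. When a genuine probe equals its template, a uniform hash tag leaves only about $N/2^\lambda$ candidates.

### 4.2. A One-Round Scheme

The scheme first makes nonmatching scores very small. It then adds many scores before decrypting.

Fix $0<\theta<\tau\le1$ and integers $s\ge2$, $D\ge1$, $N\ge3$. Put

$$\kappa(u)=\frac2\pi\arcsin u,\qquad \xi=\frac{\ln\kappa(\tau)}{\ln\kappa(\theta)}\in[0,1),\qquad \Gamma=\frac{\kappa(\tau)^2s^{1-\xi}}{64\ln N}.$$

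**Transformation.** Let $\ell=\lceil\ln s/(2\ln(1/\kappa(\theta)))\rceil$. Draw independent public standard Gaussian vectors $\mathbf u_{e,l}\in\mathbb R^d$, and define

$$\Phi(\mathbf x)=\Big(\prod_{l=1}^{\ell}\operatorname{sgn}\langle\mathbf u_{e,l},\mathbf x\rangle\Big)_{e\in[s]}\in\{\pm1\}^s.$$

The record of person $j$ is $\Phi(\mathbf x_j)$.

**Aggregation.** Divide $[N]$ into consecutive groups of $g$ indices, the last possibly shorter. Let $R=\lceil67\ln N\rceil$, and draw independent public uniform signs $\zeta_{r,j}$ for $r\in[R]$ and $j\in[N]$. For each group $K$ and each $r$, the local server sends an encryption of

$$\sum_{j\in K}\zeta_{r,j}\,\langle\Phi(\mathbf x_j),\Phi(\mathbf y)\rangle^D.\tag{3}$$

The key server decrypts these sums and applies the voting rule of Appendix C.

**Theorem 2.** Let $g$ be a positive integer with $40g\le\Gamma^D$, and let the plaintext modulus be $q>2Ns^D$. Fix any unit templates and unit probe such that at most one template has $\langle\mathbf x_j,\mathbf y\rangle\ge\tau$ and all others have $|\langle\mathbf x_j,\mathbf y\rangle|\le\theta$.

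The scheme decrypts $R\lceil N/g\rceil$ ring elements. With probability at least $1-3N^{-2}$ over the public coins, it returns the matching index if there is one and rejects otherwise.

For $D=1$, it uses only additions and subtractions. In that case, for any batch size $b$ dividing $g$, a record of $Rs$ ring elements suffices for the whole batch.

## 5. Analyses of the Trade-off

### 5.1. Efficiency Analysis

**Corollary 2.** Consider the spherical model with fixed $\tau\in(0,1]$ and $d/\ln N\to\infty$.

1. **Additions only.** Fix $0\le a'<a\le1$ and a batch size $b\le N^{a'}$. Among reliable additive schemes with record size $N^a$, the least decryption cost is $N^{1-a+o(1)}$.
2. **Fixed degree.** Fix $a>0$ and $D\ge1$. Among reliable degree-$D$ schemes with $b=1$, $s=\lceil N^a\rceil$ and a modulus of the designer's choice with $\log q=N^{o(1)}$, the least number of decrypted elements is $N^{\max\{0,1-Da\}+o(1)}$.
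3. **Depth.** Suppose $d\ge\ln^2N$ and products are confined to one record. The least multiplicative depth of a reliable scheme with polylogarithmic $s$, $m$ and $\log q$ is
$$\log_2\ln N-\log_2\ln\ln N\pm O(1).$$

All three lower bounds allow any number of rounds, and all three upper bounds use one.

*Proof.* The lower bounds follow from Theorem 1 and Corollary 1. For the third, Corollary 1 gives $2^h=\Omega(\ln N/\ln\ln N)$.

For the upper bounds, set $\theta=\sqrt{6\ln N/d}$. A uniform unit vector has inner product exceeding $\theta$ in absolute value with a fixed unit vector with probability at most $2e^{-d\theta^2/2}$. The hypothesis of Theorem 2 therefore holds with probability at least $1-2N^{-2}$. Since $\theta\to0$, we have $\xi\to0$. Take $q=2Ns^D+1$, which gives $\log q=O(\log N)$ in each case below.

For (1), take $D=1$, $s=\lfloor N^a/\ln^3N\rfloor$ and $g=b\lfloor\Gamma/(40b)\rfloor=N^{a-o(1)}$. The record has $Rs\log_2q\le N^a$ bits for large $N$.

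For (2), take $g=\lfloor\Gamma^D/40\rfloor=N^{Da-o(1)}$.

For (3), take $s=\lceil\ln^2N\rceil$. Now $\xi=O(1/\ln\ln N)$, so $\Gamma=\Omega(\ln N)$. A power of two $D=O(\ln N/\ln\ln N)$ allows $g=N$. Repeated squaring computes (3) in depth $\log_2D$. ∎

In case (1), the server can add the records within each group once, at enrollment. It then keeps $Rs\lceil N/g\rceil=N^{1+o(1)}$ encrypted elements and performs $N^{1+o(1)}$ additions per probe. Thus the polynomial cost of large records falls on enrollment.

### 5.2. Consequence for IDFace

Theorem 1 implies that every reliable additive protocol on IDFace's database decrypts $\Omega(N/(d\log N))$ bits.

Conversely, suppose templates are uniform and the unnormalized genuine ternary score is at least $cd$ with high probability, for a constant $c>0$. Conditionally on the probe and on the support of a nonmatching template, that template's score is a sum of at most $d$ independent signs. With high probability, all nonmatching scores are therefore at most $\sqrt{6d\ln N}$ in absolute value.

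If $d/\ln N\to\infty$, Lemma 5 below applies to the scores divided by $cd$, with $g=\lfloor c^2d/(240\ln N)\rfloor$. Under these assumptions and for $d\le N$, the optimal number of decrypted bits for the existing ternary records is $N/d$, up to factors polynomial in $\log N$ and in the length of the modulus.

### 5.3. Security Analysis

The scheme of Section 4.2 stores a fixed number of ciphertexts, and its public coins are independent of the gallery. Under IND-CPA security, a standard hybrid argument makes the stored states of any two galleries of equal size indistinguishable. This is the guarantee considered in [1] against theft of the encrypted database. As in that work, the local server sees the probe and the key server is trusted.

## 6. Conclusion and Further Directions

For additive schemes on independent templates, record size times decryption cost is at least linear in the gallery size. On high-dimensional uniform templates, one round attains the resulting exponent, so further interaction cannot improve it.

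Several limits remain. We have not optimized constants, and Theorem 1 gives no useful numerical bound at $N=10^6$. Its model excludes batches chosen by similarity, products between different records, and nonlinear uses of the ciphertext representation. Extending Corollary 1 to products between records would give a depth lower bound for general arithmetic circuits. Finally, for arbitrary galleries with constant $\theta$ and $\tau<1$, Theorem 2 loses a factor $s^\xi$ at $D=1$. We do not know the optimal exponent there.

# Supplementary Material

## A. Additional Related Works

**Linear measurements.** Lower bounds for sparse recovery [10] and adaptive sensing [11] concern a specified signal and noise model. In our setting the designer chooses the encoding, and can make most nonmatching scores exactly zero. Direct-sum theorems for parity decision trees [12] concern solving many instances over $\mathbb F_2$. Here only one instance has to be detected, and the group is arbitrary.

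**Borrowed techniques.** Dividing information among coordinates and passing to Hellinger distance follows Bar-Yossef et al. [13]. Our Lemma 4 plays the role of their cut-and-paste lemma, with cosets in place of rectangles. The principle that slow entropy growth makes a random walk nearly shift-invariant is classical [14].

The construction combines random hyperplane signs [15], Valiant's amplification and aggregation [16], and the signed sums of CountSketch [17]. Sums of templates also appear in [4, 18]. Its purpose here is to show that Theorem 1 has the right exponent.

## B. Proof of Theorem 1

We use four lemmas.

- *Lemma 1* bounds the effect of changing the distribution of one record. It implies the theorem.
- *Lemma 2* shows that the partial sums just before and after a typical record are each nearly independent of it.
- *Lemma 3* deduces that their distribution barely changes under the relevant shifts.
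- *Lemma 4* converts this shift invariance into closeness of transcripts.

For a finitely supported distribution $\nu$ on $G$, let

$$S_k=\sum_{l=1}^k(A_l-A_l'),$$

where all $2k$ variables are independent with distribution $\nu$. For a distribution $\pi$ on the support of $\nu$, let $S_k^\pi$ be the same sum with $A_1\sim\pi$. Define

$$\delta_k(\pi,\nu)=\mathrm{KL}(S_k^\pi\,\|\,S_k).$$

**Lemma 1.** Let $X_1,\dots,X_n$ be independent with finitely supported distributions $\nu_1,\dots,\nu_n$ on $G$. Let $\Pi$ be the leaf reached by a fixed finite decision tree of homomorphism queries. There are numbers $\epsilon_i\ge0$ with $\sum_i\epsilon_i=2H(\Pi)$ such that the following holds. For every $i$, every $k\ge1$ and every $\pi$ on the support of $\nu_i$, replacing $\nu_i$ by $\pi$ changes the distribution of $\Pi$ by at most

$$9\sqrt{k\epsilon_i}+3\sqrt{\delta_k(\pi,\nu_i)}$$

in total variation.

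### B.1. Deriving the Theorem from Lemma 1

We may assume $\eta\le1$. Set $k=\lceil\sigma/(b\sqrt\eta)\rceil$. Since $b\le\sigma\le N$ and $2^\lambda\mu\ge1$,

$$1\le k\le N,\qquad \sigma/\sqrt\eta\le bk\le2\sigma/\sqrt\eta.\tag{4}$$

Add an independent uniform index $J$ to the impostor experiment. Write $T=(T_1,\dots,T_N)$ and $Z=(\omega,\mathbf y,T,J)$, and let $i(j)$ be the batch containing $j$.

Let $\nu_i$ be the distribution of $X_i$ given $(\omega,T)$. Once $(\omega,\mathbf y,T)$ is fixed, the algorithm is a fixed tree, so Lemma 1 supplies numbers $\epsilon_i$ that do not depend on $J$.

In the impostor experiment, the records given $Z$ have distribution $\bigotimes_i\nu_i$. The leaf costs satisfy Kraft's inequality, so the entropy of the leaf is at most $\ln2$ times its expected cost. Hence

$$\mathbb E_0\,\epsilon_{i(J)}\le2(\ln2)\,b\mu/N.\tag{5}$$

**The effect of the tags.** The genuine distribution of $Z$ has density $r_J$ with respect to its impostor distribution, where $r_j$ is the ratio

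$$\frac{\Pr_1[T_j=t\mid\omega,\mathbf y,J=j]}{\Pr[T_j=t\mid\omega]}$$

evaluated at $t=T_j$. In the impostor experiment, given $(\omega,\mathbf y)$, the variables $r_1,\dots,r_N$ are independent with mean one.

The numerator is at most one, and its average over $\mathbf y$ is the denominator. Each possible tag therefore contributes at most one to $\mathbb E_0[r_j^2\mid\omega]$. With $\bar r=N^{-1}\sum_jr_j$, we obtain

$$\mathbb E_0\,r_j^2\le2^\lambda,\qquad\mathbb E_0(\bar r-1)^2\le2^\lambda/N.\tag{6}$$

By Cauchy–Schwarz, (5) and (6),

$$\mathbb E_1\sqrt{k\epsilon_{i(J)}}\le\sqrt{2(\ln2)\,2^\lambda bk\mu/N}.\tag{7}$$

**The effect of the matching template.** In the genuine experiment, condition on $Z$ and $\mathbf x_J$. The records are independent with distributions $\nu_i$, except that $X_{i(J)}$ has distribution $\pi_J$. Here $\pi_j$ denotes the distribution of $X_{i(j)}$ given $(\omega,T,\mathbf x_j)$. It does not depend on the probe.

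Fix $(\omega,T)$ and a batch $i$. The templates in this batch remain independent. Form $S_k$ from $\nu_i$, taking $A_1=X_i$. The average of $\delta_k(\pi_j,\nu_i)$ over $\mathbf x_j$ is then $I(\mathbf x_j;S_k)$. Using (2), data processing, and (2) again,

$$\sum_{j:\,i(j)=i}I(\mathbf x_j;S_k)\le I(A_1-A_1';S_k)\le\frac{H(S_k)}k\le\frac{\sigma\ln2}k.$$

The last step uses $k\le N$ and the definition of record size, since zero is one of the possible differences. The index $J$ is independent of the coins and the gallery, so

$$\mathbb E_1\,\delta_k(\pi_J,\nu_{i(J)})\le\frac{\sigma\ln2}{bk}.\tag{8}$$

**A hybrid experiment.** Draw $Z$ as in the genuine experiment, and then draw all records afresh from $\bigotimes_i\nu_i$. By Lemma 1, (7), (8) and (4), the distributions of $(Z,\Pi)$ in the genuine and hybrid experiments differ in total variation by at most

$$9\sqrt{4\ln2}\;\eta^{1/4}+3\sqrt{\ln2}\;\eta^{1/4}\le18\,\eta^{1/4}.$$

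The hybrid experiment has density $r_J$ with respect to the impostor experiment, in which the output is independent of $J$. It therefore returns $J$ with probability

$$\mathbb E_0\big[r_J\mathbf 1\{\text{output}=J\}\big]\le\sqrt{2^\lambda/N}.$$

Its acceptance probability differs from the impostor acceptance probability by at most $\mathbb E_0|\bar r-1|\le\sqrt{2^\lambda/N}$. Finally, $\sqrt{2^\lambda/N}\le\eta^{1/4}$. This proves both inequalities of Theorem 1. ∎

### B.2. Proof of Lemma 1

Give every node a child for every possible answer, adding leaves if necessary. The leaves then partition all of $G^n$. Combining the queries along its path, each leaf has the form

$$C=\Big\{(z_1,\dots,z_n):\sum_jL_jz_j=c\Big\},$$

where the $L_j:G\to G_C$ are homomorphisms into a finite abelian group and $c\in G_C$. These objects depend on $C$.

Fix $i$. For each leaf and each $w\in G_C$, put

$$F(w)=\Pr\Big[\sum_{j<i}L_jX_j=w\Big],\qquad B(w)=\Pr\Big[c-\sum_{j>i}L_jX_j=w\Big].$$

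For any $z\in G$, including elements outside the support of $\nu_i$, let $p_z$ be the distribution of the leaf when $X_i$ is set to $z$. Then

$$p_z(C)=\sum_wF(w)B(w+L_iz).$$

Work in the Euclidean space of real functions of pairs $(C,w)$. For $z,t\in G$, define

$$\psi_z(C,w)=\sqrt{F(w)B(w+L_iz)},\qquad (U_tf)(C,w)=f(C,w-L_it).$$

Each $\psi_z$ is a unit vector whose squared norm on leaf $C$ is $p_z(C)$. The maps $U_t$ are orthogonal, preserve each leaf, and satisfy $U_tU_{t'}=U_{t+t'}$.

**Lemma 2.** There are numbers $\epsilon_i\ge0$ with $\sum_i\epsilon_i=2H(\Pi)$ and, for each $i$, unit vectors $\phi,\phi'$ such that for $A\sim\nu_i$,

$$\mathbb E\|\psi_A-\phi\|^2+\mathbb E\|U_A\psi_A-\phi'\|^2\le\epsilon_i.\tag{9}$$

*Proof.* Let $P=\bigotimes_j\nu_j$. For a leaf with $p=P(C)>0$, let $Q$ be $P$ conditioned on $C$. Denote its marginals by subscripts, and put

$$e_i^-=\mathrm{KL}(Q_{\le i}\,\|\,Q_{<i}\otimes\nu_i),\qquad e_i^+=\mathrm{KL}(Q_{\ge i}\,\|\,\nu_i\otimes Q_{>i}).$$

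The chain rule, applied forwards and backwards, gives

$$\sum_ie_i^-=\sum_ie_i^+=\mathrm{KL}(Q\|P)=\ln(1/p).\tag{10}$$

Let $W=\sum_{j<i}L_jX_j$ and $W'=c-\sum_{j>i}L_jX_j$. Define

$$\phi(C,w)=\sqrt{p\,Q(W=w)},\qquad\phi'(C,w)=\sqrt{p\,Q(W'=w)}.$$

On leaves with $p=0$, set both vectors to zero. There $\psi_A$ also vanishes almost surely. Both $\phi$ and $\phi'$ have norm one.

Since $W'=W+L_iX_i$ on $C$,

$$Q(X_i=z,W=w)=\frac{\nu_i(z)\psi_z(C,w)^2}p,\qquad Q(X_i=z,W'=w)=\frac{\nu_i(z)(U_z\psi_z)(C,w)^2}p.$$

Compare these joint distributions with the products of $\nu_i$ and the $Q$-distributions of $W$ and $W'$, respectively. The variable $W$ depends only on earlier records, and $W'$ only on later ones. By data processing, the two divergences are at most $e_i^-$ and $e_i^+$.

By (1), leaf $C$ contributes at most $p(e_i^-+e_i^+)$ to the left side of (9). Let $\epsilon_i$ be the sum of these quantities over the leaves. Equation (10) gives $\sum_i\epsilon_i=2H(\Pi)$. ∎

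**Lemma 3.** For independent $A\sim\pi$ and $A'\sim\nu_i$,

$$\mathbb E\|U_{A-A'}\phi-\phi\|\le4\sqrt{k\epsilon_i}+2\sqrt{\delta_k(\pi,\nu_i)}.$$

*Proof.* Let $X\sim\nu_i$ and $M=\mathbb EU_X$. By (9), $\mathbb E\|U_X\phi-\phi'\|^2\le2\epsilon_i$. The mean minimizes expected squared distance, so

$$1-\|M\phi\|^2=\mathbb E\|U_X\phi-M\phi\|^2\le2\epsilon_i.$$

The symmetric operator $\Lambda=M^{\mathsf T}M$ has spectrum in $[0,1]$ and satisfies $\Lambda^j=\mathbb EU_{S_j}$. Put $f(t)=\|U_t\phi-\phi\|$. Since $1-u^j\le j(1-u)$ on $[0,1]$,

$$\mathbb Ef(S_j)^2=2-2\langle\phi,\Lambda^j\phi\rangle\le4j\epsilon_i.\tag{11}$$

Let $P_k$ and $P_k^\pi$ be the probability mass functions of $S_k$ and $S_k^\pi$. The triangle inequality in $\ell_2(G)$, the bound $f\le2$, and (1) give

$$\sqrt{\mathbb Ef(S_k^\pi)^2}\le\big\|f\sqrt{P_k}\big\|+2\big\|\sqrt{P_k^\pi}-\sqrt{P_k}\big\|\le2\sqrt{k\epsilon_i}+2\sqrt{\delta_k(\pi,\nu_i)}.$$

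Write $S_k^\pi=(A-A')+S$, where $S$ is an independent copy of $S_{k-1}$. Orthogonality of the shifts gives $f(A-A')\le f(S_k^\pi)+f(S)$. Take expectations and apply (11). ∎

**Lemma 4 (Reflection).** For all $z,t\in G$,

$$\mathrm{TV}(p_z,p_{z+t})\le\tfrac32\|\psi_z-U_t\psi_z\|.$$

*Proof.* The following identity holds pointwise:

$$\psi_z\cdot U_t\psi_z=\psi_{z-t}\cdot U_t\psi_{z+t}.\tag{12}$$

Indeed, at $(C,w)$ both sides are the square root of

$$F(w)\,F(w-L_it)\,B(w+L_iz)\,B(w+L_iz-L_it).$$

Put $\rho=\|\psi_z-U_t\psi_z\|$. All four vectors in (12) have norm one. Summing (12) over all coordinates therefore gives $\|\psi_{z-t}-U_t\psi_{z+t}\|=\rho$.

For a set $E$ of leaves, let $\langle\cdot,\cdot\rangle_E$ be the inner product restricted to those leaves. Since $U_t$ preserves leaves,

$$p_z(E)-\frac{\rho^2}2\le\langle\psi_z,U_t\psi_z\rangle_E=\langle\psi_{z-t},U_t\psi_{z+t}\rangle_E\le p_{z+t}(E)+\rho.$$

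Thus $\mathrm{TV}(p_z,p_{z+t})\le\min\{1,\rho+\rho^2/2\}\le3\rho/2$. ∎

*Proof of Lemma 1.* Take independent $A\sim\pi$ and $A'\sim\nu_i$. The two distributions of $\Pi$ are $\mathbb Ep_A$ and $\mathbb Ep_{A'}$. Apply convexity and Lemma 4 with $z=A'$ and $t=A-A'$, followed by Lemmas 2 and 3:

$$\begin{aligned}
\mathrm{TV}(\mathbb Ep_A,\mathbb Ep_{A'})
&\le\tfrac32\,\mathbb E\big(2\|\psi_{A'}-\phi\|+\|U_{A-A'}\phi-\phi\|\big)\\
&\le3\sqrt{\epsilon_i}+6\sqrt{k\epsilon_i}+3\sqrt{\delta_k(\pi,\nu_i)}.
\end{aligned}$$

Since $k\ge1$, this is at most the claimed bound. ∎

## C. Proof of Theorem 2

**Lemma 5.** Let $V_1,\dots,V_N$ be fixed real numbers. Suppose that at most one, $V_J$, is at least 1, and that all others satisfy $V_j^2\le1/(40g)$. From the sums

$$Y_{r,K}=\sum_{j\in K}\zeta_{r,j}V_j$$

one can find $J$, or determine that it does not exist, with probability at least $1-N^{-2}$.

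*Proof.* In repetition $r$, give index $j\in K$ a vote if $\zeta_{r,j}Y_{r,K}>1/2$. Return an index with at least $3R/4$ votes, and reject if there is none.

The contribution of the nonmatching indices to $Y_{r,K}$ has mean zero and variance at most $1/40$. By Chebyshev's inequality, its absolute value is below $1/2$ with probability at least $0.9$. On this event $J$, if it lies in $K$, receives a vote. Any other $j\in K$ can then receive a vote only if $J\in K$ and $\zeta_{r,j}=\zeta_{r,J}$.

So $J$ receives each vote with probability at least $0.9$, and every other index with probability at most $0.6$. The repetitions are independent. By Hoeffding's inequality, a given index is misclassified with probability at most $e^{-0.045R}\le N^{-3}$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* Put $v_j=\langle\Phi(\mathbf x_j),\Phi(\mathbf y)\rangle/s$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence $v_j$ is an average of $s$ independent signs with mean $\kappa(\langle\mathbf x_j,\mathbf y\rangle)^\ell$.

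By Hoeffding's inequality, with probability at least $1-2N^{-2}$, every $v_j$ is within $\sqrt{6\ln N/s}$ of its mean. Assume this event, and put $v_*=\kappa(\tau)^\ell/2$. The choice of $\ell$ gives

$$\kappa(\theta)^\ell\le s^{-1/2},\qquad\kappa(\tau)^{2\ell}\ge\kappa(\tau)^2s^{-\xi}.$$

Every nonmatching index therefore satisfies

$$|v_j|\le4\sqrt{\ln N/s}\le v_*/\sqrt\Gamma.$$

Since $\Gamma>1$, a matching index satisfies $v_J\ge2v_*-v_*/\sqrt\Gamma\ge v_*$.

The numbers $V_j=(v_j/v_*)^D$ meet the hypothesis of Lemma 5, because $\Gamma^{-D}\le1/(40g)$. The sums (3) equal $(sv_*)^DY_{r,K}$. They are integers of absolute value at most $Ns^D<q/2$, so decryption recovers them exactly. The total failure probability is at most $3N^{-2}$.

Finally, let $D=1$ and $b\mid g$. Take the batches to be consecutive, so that each lies inside one group. Encode a batch by the $R$ vectors $\sum_j\zeta_{r,j}\Phi(\mathbf x_j)$, where $j$ ranges over the batch. This record has $Rs$ entries. Each sum (3) is obtained by adding or subtracting entries of these records according to the signs in $\Phi(\mathbf y)$. ∎
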